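# SPARSITY ORDER ESTIMATION FROM A SINGLE SNAPSHOT WITH PHASE-QUANTIZED SENSING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract —** We ask how many measurements $M$ are needed to read the sparsity order from the rank of a rearranged observation vector when the entries of the sensing matrix are $q$-th roots of unity. Observations are noise-free, any rearrangement is allowed, and the rank must be correct for all vectors of length $N$ with at most $K$ non-zeros. For $q<N$, the known sliding-window designs require $M\ge K^2$. We show that $M=O(K)$ suffices if $N$ is polynomial in $K$ and $q\ge K^{\varepsilon}N/K$ for a fixed $\varepsilon>0$. For all $q\le N/K$, we determine the logarithm of the optimal overhead $M/K$ up to factors logarithmic in that quantity. In particular, for $N=K^\nu$ and $q=K^\gamma$ with fixed $0<\gamma<\nu-1$, the optimum is $M=K\cdot2^{(\log K)^{1/2+o(1)}}$. For any fixed number of phase bits, $K^{2-\varepsilon}$ measurements become necessary once $N$ is a sufficiently large power of $K$. The lower bounds use recent theorems from additive combinatorics.

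## 1. INTRODUCTION

In Compressed Sensing, the number of non-zero coefficients of a signal governs both the measurement effort and the choice of the recovery algorithm. It is therefore useful to obtain this sparsity order directly from the observations.

Römer et al. [1] showed that a single snapshot suffices. They cut the observation vector into blocks and arrange these as the columns of a matrix whose rank equals the sparsity order. With disjoint blocks, the sensing matrix must be a Khatri-Rao product, and orders up to $K$ require $K^2$ measurements. Overlapping blocks reduce this to $2K-1$, but force one factor to be a Vandermonde matrix. Semper et al. [2] refined these characterizations and optimized the coherence of the Vandermonde factor.

Both works allow arbitrary complex entries. Suppose instead that each entry is produced by a phase shifter with $q$ states. The Vandermonde factor needs $N$ distinct nodes, so for $q<N$ every overlapping design of [1, 2] is ruled out, and we are back at $K^2$ measurements. Is this jump a defect of sliding windows, or does every rearrangement have to pay for limited phase resolution? We are not aware of earlier work on this question.

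In this paper we answer it for noise-free observations and worst-case sparse vectors. Other rearrangements do much better than $K^2$ when the resolution is high enough. For $N$ polynomial in $K$, linear scaling survives down to $q=K^\varepsilon N/K$. For $q\le N/K$, no rearrangement achieves it as $K$ and $N/K$ grow, and we give nearly matching bounds on the logarithm of the overhead.

Section 2 presents the designs. Section 3 proves lower bounds for all rearrangements, using theorems of Raghavan [3] and of Cohen and Zakharov [4]. Section 4 discusses the resulting choice of the resolution and the scope of the results, and Section 5 concludes.

## 2. PROPOSED DESIGN

Let $\mathbf y=\Phi\mathbf s$, where $\Phi=[\varphi_1,\dots,\varphi_N]\in\mathbb C^{M\times N}$. We assume:

- (A1) The entries of $\Phi$ lie in the set $\Omega_q$ of $q$-th roots of unity, $q\ge2$.
- (A2) There is no noise, and $\mathbf s\in\mathbb C^N$ is sparse in the canonical basis.
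- (A3) The sparsity order satisfies $\|\mathbf s\|_0\le K$, where $2\le K\le N$.

A *rearrangement* is a matrix $\mathbf Y(\mathbf y)=[y_{\pi(i,j)}]_{i,j}$ of any size, defined by a fixed index map $\pi$. Samples may be repeated or omitted freely. The design $(\Phi,\pi)$ *reveals order $K$* if
$$\operatorname{rank}\mathbf Y(\Phi\mathbf s)=\|\mathbf s\|_0\qquad\text{whenever }\|\mathbf s\|_0\le K .$$
Let $M_q(N,K)$ be the least $M$ for which such a design exists under (A1). Logarithms are to base 2, and we write
$$\kappa=\log K,\qquad b=\log q,\qquad a=\frac{\log(N/K)}{\log q}.$$
For $q\le N/K$, that is, $a\ge1$, the overhead is governed by
$$\Psi=\min\Big\{\log\frac NK,\ \sqrt{a\log K},\ \log(aK)\Big\}.\tag{1}$$

The factorization argument of [1] applies to every rearrangement.

**Lemma 1.** *A design reveals order $K$ if and only if $\mathbf Y(\varphi_n)=\mathbf u_n\mathbf v_n^T$ for all $n$, where $\mathbf U=[\mathbf u_1,\dots,\mathbf u_N]$ and $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ have Kruskal rank at least $K$.*

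*Proof:* The 1-sparse vectors force each $\mathbf Y(\varphi_n)$ to have rank one. Then $\mathbf Y(\Phi\mathbf s)=\mathbf U\operatorname{diag}(\mathbf s)\mathbf V^T$. This matrix has rank $\|\mathbf s\|_0$ exactly when both factors have independent columns on the support of $\mathbf s$. $\square$

For overlapping sliding windows, $\mathbf V$ is a Vandermonde matrix whose nodes are ratios of entries of $\Phi$ [1, Theorem 2]. The nodes lie in $\Omega_q$ and must be distinct, so $N\le q$. Without overlap, $\mathbf Y$ contains at least $K^2$ different samples. This is the jump described in the introduction.

We first record two elementary designs. Draw $\mathbf U\in\Omega_q^{m\times N}$ uniformly. A subspace of dimension $j$ is determined by $j$ of its coordinates, so it contains at most $q^j$ points of $\Omega_q^m$. The Kruskal rank is therefore below $K$ with probability at most $N^Kq^{K-1-m}$. The non-overlapping Khatri-Rao design $\Phi=\mathbf U\diamond\mathbf U$ thus gives
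$$M_q(N,K)\le\big\lceil K(1+\log N/\log q)\big\rceil^2.\tag{2}$$
Alternatively, take $N$ columns of the Fourier matrix of $\mathbb Z_q^d$, with $d=\lceil\log N/\log q\rceil$, and put $Y_{\alpha,\beta}=y_{\alpha+\beta}$ for $\alpha,\beta\in\mathbb Z_q^d$. Then $\mathbf U=\mathbf V=\Phi$ has orthogonal columns, so
$$M_q(N,K)\le qN.\tag{3}$$

Our main design uses overlap in several dimensions. For $\mathbf z\in\Omega_q^d$, let
$$\mathbf w_r(\mathbf z)=(\mathbf z^\alpha)_{\alpha\in\{0,\dots,r-1\}^d}.$$
Fix integers $2\le r\le q$ and $\ell\ge2$, and put $R=\ell(r-1)+1$. Draw $\mathbf z_1,\dots,\mathbf z_N$ independently and uniformly from $\Omega_q^d$, and set
$$\varphi_n=\mathbf w_{2R-1}(\mathbf z_n),\qquad Y_{\alpha,\beta}=y_{\alpha+\beta},\qquad\alpha,\beta\in\{0,\dots,R-1\}^d.\tag{4}$$
Then $\mathbf u_n=\mathbf v_n=\mathbf w_R(\mathbf z_n)$ and $M\le(2\ell r)^d$.

This multilevel Hankel arrangement is familiar from harmonic retrieval [5], where continuously distributed nodes give full Kruskal rank almost surely [6]. On a finite grid, dependencies have positive probability and must be counted. We use standard monomials for this, as in the closure bounds of Nie and Wang [7]. Let $\rho_j$ be the largest fraction of points $\mathbf z\in\Omega_q^d$ whose vectors $\mathbf w_r(\mathbf z)$ lie in one subspace of dimension at most $j$.

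**Lemma 2.** *With $\theta=\log q/\log r$, we have $\rho_j\le(j/r^d)^\theta$. If $j<r^d$, then also $\rho_j\le\dfrac{dr}{q}\cdot\dfrac{j}{r^d}$.*

*Proof:* Let $Z$ be such a set of points and fix a monomial order. The standard monomials of the vanishing ideal of $Z$ form a basis of the functions on $Z$. Their exponents form a down-set $E$. It lies in $\{0,\dots,q-1\}^d$, because each $z_i^q-1$ vanishes on $Z$. Define
$$\rho(E)=|E|/q^d,\qquad x(E)=|E\cap\{0,\dots,r-1\}^d|/r^d.$$
Then $\rho(E)=|Z|/q^d$, and linear independence gives $x(E)\le j/r^d$.

It suffices to prove for all down-sets that $\rho(E)\le x(E)^\theta$, and that $\rho(E)\le dr\,x(E)/q$ if $x(E)<1$. We use induction on $d$, the case $d=0$ being trivial. Let $E_0\supseteq\dots\supseteq E_{q-1}$ be the slices along the last coordinate, and put $x_i=x(E_i)$. Then
$$q\rho(E)\le\sum_{i<r}\rho(E_i)+(q-r)\rho(E_{r-1}),\qquad r\,x(E)=\sum_{i<r}x_i.\tag{5}$$
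Since $r^\theta=q$, the first claim follows from
$$\sum_{i<r}x_i^\theta+(q-r)x_{r-1}^\theta\le\Big(\sum_{i<r}x_i\Big)^\theta\qquad(x_0\ge\dots\ge x_{r-1}\ge0).$$
To check this, normalize the sum to 1. The left side is convex, so it is largest at a vertex $(1/k,\dots,1/k,0,\dots,0)$. There it equals $k^{1-\theta}\le1$ for $k<r$, and $qr^{-\theta}=1$ for $k=r$.

For the second claim, note that $\rho(E_i)\le x_i$ and $x_{r-1}\le x(E)<1$. By (5) and induction, $q\rho(E)\le r\,x(E)+(d-1)r\,x(E)$. $\square$

**Lemma 3.** *With $t_j=(\ell-1)(j-1)+1$, the design (4) fails to reveal order $K$ with probability at most*
$$\sum_{j=1}^{K}\binom Nj\binom N{t_j}\rho_j^{\,t_j}.\tag{6}$$

*Proof:* We use the following consequence of the splitting theorem of Lovitz and Petrov [8]. If $k$ non-zero product tensors are minimally linearly dependent, and their $i$-th factors span a space of dimension $d_i$, then $\sum_i(d_i-1)\le k-2$.

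If the design fails, some $k\le K$ of the vectors $\mathbf w_R(\mathbf z_n)$ are minimally dependent. The same holds for the tensors $\mathbf w_r(\mathbf z_n)^{\otimes\ell}$, which list the same monomials with repetitions. If the corresponding vectors $\mathbf w_r(\mathbf z_n)$ span dimension $j$, we obtain $\ell(j-1)\le k-2$, that is, $k-j\ge t_j$.

Hence there are $j$ indices whose vectors $\mathbf w_r(\mathbf z_n)$ span a space containing those of $t_j$ further indices. For fixed index sets, condition on the first $j$ nodes. The event then has probability at most $\rho_j^{t_j}$, and a union bound gives (6). $\square$

**Theorem 1.** *For $\nu\ge1$ and $0<\varepsilon<1$ there is a constant $C(\nu,\varepsilon)$ such that*
$$M_q(N,K)\le C(\nu,\varepsilon)\,K\qquad\text{whenever }N\le K^\nu\text{ and }q\ge K^\varepsilon N/K.$$

*Proof:* By (2), we may assume that $K$ is large in terms of $\nu$ and $\varepsilon$. Choose
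$$d=\lceil3\nu/\varepsilon\rceil,\qquad\ell=1+\lceil8\nu/\varepsilon\rceil,\qquad r=\lfloor K^{1/d}\rfloor+1.$$
Then $K<r^d\le2^dK$ and $r\le2K^{\varepsilon/3}\le q$.

The first bound of Lemma 2 gives $\rho_1\le q^{-d}\le K^{-3\nu}$, so the term $j=1$ in (6) is at most $K^{-\nu}$. For $j\ge2$ we have $t_j\ge j$ and $t_j\ge(\ell-1)j/2$. The second bound of Lemma 2 gives
$$\binom N{t_j}\rho_j^{t_j}\le\Big(\frac{e\,d\,rN}{q\,r^d}\Big)^{t_j}\le(e\,d\,rK^{-\varepsilon})^{t_j}\le K^{-\varepsilon t_j/2}\le K^{-2\nu j}.$$
Thus (6) is at most $\sum_{j=1}^KK^{-\nu j}<1$. A successful draw exists, and it has $M\le(4\ell)^dK$. $\square$

For coarser phases, we let the dimension $d$ grow with $K$.

**Theorem 2.** *If $q\le N/K$, then $M_q(N,K)\le K\cdot2^{32\Psi}$.*

*Proof:* Put $\Delta=\log(M_q(N,K)/K)$. By (3), $\Delta\le2\log(N/K)$. The integer squared in (2) is at most $K(2+a+\kappa)\le4a\kappa K$, so $\Delta\le7\log(aK)$. It remains to show that $\Delta\le32\sqrt{a\kappa}$.

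If $a>\kappa$, this follows from $\log(aK)\le3\sqrt{a\kappa}$. Otherwise put $\lambda=\lceil\sqrt{\kappa/a}\,\rceil\le2\sqrt{\kappa/a}$. If $b<2\lambda$, it follows from $\log(N/K)=ab\le4\sqrt{a\kappa}$.

In the remaining case $b\ge2\lambda$, use (4) with
$$\ell=2,\qquad r=2^\lambda,\qquad d=\lceil\kappa/\lambda+2a+2\rceil\le\kappa/\lambda+5a.$$
Here $t_j=j$, $\theta\ge2$ and $q\ge4$. The $j$-th term of (6) is at most the $j$-th power of
$$\Big(\frac{eN}{j}\Big)^2\Big(\frac j{r^d}\Big)^\theta\le\Big(\frac{eN}{K}\Big)^2\Big(\frac K{r^d}\Big)^\theta=e^2q^{\,2a+\kappa/\lambda-d}\le\frac{e^2}{16}<\frac12 .$$
A successful draw therefore exists. Since $M\le(4r)^d$, we get
$$\Delta\le d(\lambda+2)-\kappa\le2\kappa/\lambda+15a\lambda\le32\sqrt{a\kappa}.\qquad\square$$

## 3. OPTIMALITY ANALYSIS

We now consider an arbitrary design that reveals order $K$ and has no zero entries. The rows of $\mathbf U$ and $\mathbf V$ belong to the group $(\mathbb C\setminus\{0\})^N$ under entrywise multiplication. We write this group additively. Let $\mathcal A$ and $\mathcal B$ be the sets of distinct rows of $\mathbf U$ and $\mathbf V$. The entrywise product of row $i$ of $\mathbf U$ and row $j$ of $\mathbf V$ is row $\pi(i,j)$ of $\Phi$. Hence
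$$|\mathcal A|,|\mathcal B|\ge K,\qquad|\mathcal A+\mathcal B|\le M.\tag{7}$$

For a subgroup $\Lambda$, call two column indices equivalent if every element of $\Lambda$ has the same entry at both. Let $c(\Lambda)$ be the number of equivalence classes. Evaluation at an index is a character of $\Lambda$, so $c(\Lambda)\le|\Lambda|$ when $\Lambda$ is finite.

**Lemma 4.** *If $c(\Lambda)\le N/K$, then $\mathcal A$ and $\mathcal B$ each meet at least $K$ cosets of $\Lambda$.*

*Proof:* Some class contains $K$ indices. On these columns, rows from the same coset are proportional. By Lemma 1, both $\mathbf U$ and $\mathbf V$ have rank $K$ there. $\square$

We show that a small sumset in (7) produces a subgroup that violates Lemma 4. The argument covers more alphabets than (A1). Besides $\Omega_q$, the next theorem applies to any alphabet of at most $\sqrt q$ non-zero symbols.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le q\le N/K$, and let $Q\subset\mathbb C\setminus\{0\}$ satisfy $|\{x/x':x,x'\in Q\}|\le q$. Every design with entries in $Q$ that reveals order $K$ satisfies*
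$$\log\frac{4M}{K}\ \ge\ \frac{c_0\Psi}{\log(2\Psi)\,\log(2\min\{a,\Psi\})}\ \ge\ \frac{c_0\Psi}{\log^2(2\Psi)}.$$

*Proof:* We use Raghavan's theorem [3, Theorem 1.4]. A finite subset $\mathcal A$ of an abelian group with $|\mathcal A+\mathcal A|\le\tau|\mathcal A|$ is covered by at most $e^f$ translates of a set
$$P=G_0+\psi(\mathbb Z^d\cap\mathcal K),\qquad d\le f,\quad|P|\le e^f|\mathcal A|,$$
where $f=O(\log(3\tau)\log\log(3\tau))$. Here $G_0$ is a subgroup, $\psi$ is a homomorphism, and $\mathcal K\subset\mathbb R^d$ is a symmetric convex body.

*Step 1: Covering.* Put $\sigma=M/K\ge1$. By (7), $|\mathcal A|\le\sigma K$. The Plünnecke-Ruzsa inequality $|\mathcal A+\mathcal A|\le|\mathcal A+\mathcal B|^2/|\mathcal B|$ [9] allows us to take $\tau=\sigma^2$. Thus, with
$$D=C_0\log(4\sigma)\log\log(4\sigma)\ge\log\sigma$$
for an absolute constant $C_0\ge1$, the set $\mathcal A$ is covered by at most $2^D$ translates of $P$, where $d\le D$ and $|P|\le2^D|\mathcal A|$.

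Write $P_t=G_0+\psi(\mathbb Z^d\cap t\mathcal K)$. For $t\ge\delta>0$, the usual volume bound covers $t\mathcal K$ by at most $(5t/\delta)^d$ translates of $(\delta/2)\mathcal K$. Hence $P_t$ is a union of that many sets whose difference sets lie in $P_\delta$.

Taking $t=2$ and $\delta=1$ gives $|P+P|\le10^D|P|$, and therefore
$$|\mathcal A+P|\le40^D\sigma K\le2^{7D}K.\tag{8}$$
Taking $t=1$ and $\delta\le1$ shows that $\mathcal A$ is a union of at most $(10/\delta)^D$ *cells* whose difference sets lie in $P_\delta$.

*Step 2: A subgroup with few classes.* Set
$$k=\lfloor\min\{a,\kappa\}\rfloor,\qquad\lambda=\max\big\{1,\lfloor\min\{b/2,\sqrt{\kappa/k}\}\rfloor\big\},\qquad L=2^\lambda,\qquad\delta=\frac1{k\lambda L}.$$
Then $q^k\le N/K$, and either $L=2$ or $L^2\le q$. Let $S=(\mathcal A-\mathcal A)\cap P_\delta$.

Start with $\Lambda_0=\{0\}$ and $g_0=1$. As long as $g_{i-1}<L^k$ and $S\not\subseteq\Lambda_{i-1}$, choose $x_i\in S$ whose order $o_i\in[2,\infty]$ modulo $\Lambda_{i-1}$ is largest, and put
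$$\Lambda_i=\Lambda_{i-1}+\mathbb Zx_i,\qquad L_i=\min\{o_i,L\},\qquad g_i=g_{i-1}L_i.$$
The process stops after $h\le k\lambda$ steps, with $g_h<L^{k+1}$. Put $\Lambda=\Lambda_h$. We claim that $c(\Lambda)\le q^k$.

Each $x_i$ is an entrywise ratio of two rows of $\mathbf U$, hence of two rows of $\Phi$, so it takes at most $q$ values. If $o_i$ is finite, the entrywise $o_i$-th power of $x_i$ is constant on each class of $\Lambda_{i-1}$. Therefore
$$c(\Lambda_i)\le\min\{q,o_i\}\,c(\Lambda_{i-1}).$$
The $o_i$ are non-increasing. Let $p\le k$ be the number of steps with $o_i\ge L$. If $p=k$ or $L=2$, these are all the steps, and the claim follows. Otherwise $p<k$ and $L^2\le q$, so
$$c(\Lambda)\le q^pg_h/L^p\le q^pL^{k+1-p}\le q^pL^{2(k-p)}\le q^k.$$
By Lemma 4, $\mathcal A$ meets at least $K$ cosets of $\Lambda$.

*Step 3: The two stopping conditions.* If $S\subseteq\Lambda$, each cell lies in one coset of $\Lambda$. Hence $K\le(10/\delta)^D$.

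Otherwise $g_h\ge L^k$. The sums $\sum_in_ix_i$ with $0\le n_i<L_i$ are distinct, as one sees from the last index at which two coefficient vectors differ. They lie in $\Lambda\cap P$, because $\sum_in_i\le hL\le1/\delta$. Adding them to $K$ elements of $\mathcal A$ from different cosets gives $|\mathcal A+P|\ge KL^k$.

With (8), we obtain in either case
$$D\ge\min\Big\{\frac{k\lambda}7,\ \frac{\kappa}{\log(10k\lambda L)}\Big\}.\tag{9}$$

*Step 4: Evaluation.* Let $\Psi_0=\min\{ab,\sqrt{a\kappa},\kappa\}$. Our parameters satisfy $k\ge\frac12\min\{a,\kappa\}$ and $\frac12\min\{b/2,\sqrt{\kappa/k}\}\le\lambda\le\sqrt{\kappa/k}$. Consequently
$$k\lambda\ge\Psi_0/8,\qquad\kappa/\lambda\ge\Psi_0/\sqrt2,\qquad\log(10k\lambda L)\le6\lambda\log(2k).$$
Thus (9) gives $D\ge\Psi_0/(56\log(2k))$. Note also that $1\le k\le\min\{a,\Psi\}$.

Suppose that $\log a\le3\kappa$, so that $\Psi\le4\Psi_0$. If $\log(4\sigma)\ge\Psi$, we are done. Otherwise $D\le C_0\log(4\sigma)\log(2\Psi)$, and the theorem follows from the bound on $D$.

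Finally, suppose that $\log a>3\kappa$. The columns of $\Phi$ are distinct and $|Q|\le q$, so $N\le q^M$ and $M\ge a$. Then $\log\sigma\ge\log a-\kappa\ge\frac12\log(aK)\ge\Psi/2$. $\square$

Theorem 3 does not decide whether the exponent 2 in (2) is ever necessary. To settle this, we use the Shannon entropy $H$. For a random variable $X$ in a finite abelian group, let $X_\Lambda$ denote $X$ modulo a subgroup $\Lambda$. For independent $X$ and $Z$, conditioning gives
$$\begin{aligned}H(X+Z)&\ge H(X_\Lambda+Z_\Lambda)+H(X+Z\mid X_\Lambda,Z_\Lambda)\\&\ge H(X_\Lambda+Z_\Lambda)+H(X)-H(X_\Lambda).\end{aligned}\tag{10}$$

Cohen and Zakharov [4] proved that for every $\varepsilon>0$ there is a $C$ with the following property. Any independent $X,Z$ in $\mathbb F_2^n$ admit a subspace $\Lambda$ of dimension at most $C(H(X)+H(Z))$ such that
$$H(X_\Lambda+Z_\Lambda)\ge H(X_\Lambda)+H(Z_\Lambda)-\varepsilon\,(H(X)+H(Z)).$$
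We need a version for groups of exponent $2^b$ in which $\Lambda$ does not depend on $Z$. Splitting into quotients and fibers, as we do below, is a standard step in [4, 10].

**Lemma 5.** *For every integer $b\ge1$ and every $\varepsilon>0$ there is a $C$ with the following property. Let $G$ be a finite abelian group with $2^bG=0$, and let $X$ take at most $K$ values in $G$. Then there is a subgroup $\Lambda$ with $|\Lambda|\le K^C$ such that*
$$H(X_\Lambda+Z_\Lambda)\ge H(X_\Lambda)+H(Z_\Lambda)-\varepsilon\kappa\tag{11}$$
*for every $Z$ that is independent of $X$ and takes at most $K$ values in $G$. By (10), every such $Z$ also satisfies*
$$H(X+Z)\ge H(X)+H(Z_\Lambda)-\varepsilon\kappa.\tag{12}$$

*Proof:* By the *weak form* we mean the statement that (12) holds for some $\Lambda$ with $|\Lambda|\le K^C$ that may depend on both $X$ and $Z$. For $b=1$, it follows from [4] and (10).

We first show that, for each $b$, the weak form implies the lemma. Let $C$ be its constant for $\varepsilon$, and start with $\Lambda=\{0\}$. Whenever some $\Lambda'\supseteq\Lambda$ satisfies $[\Lambda':\Lambda]\le K^C$ and $H(X_{\Lambda'})<H(X_\Lambda)-\varepsilon\kappa$, replace $\Lambda$ by $\Lambda'$. This happens at most $1/\varepsilon$ times, so the final subgroup has size at most $K^{C/\varepsilon}$.

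Given $Z$, apply the weak form in $G/\Lambda$ to the pair $(Z_\Lambda,X_\Lambda)$, in this order. It yields a $\Lambda'\supseteq\Lambda$ with $[\Lambda':\Lambda]\le K^C$ and
$$H(X_\Lambda+Z_\Lambda)\ge H(Z_\Lambda)+H(X_{\Lambda'})-\varepsilon\kappa\ge H(Z_\Lambda)+H(X_\Lambda)-2\varepsilon\kappa.$$
This is (11) with $2\varepsilon$ in place of $\varepsilon$.

It remains to derive the weak form for $b\ge2$ from the lemma for $1$ and $b-1$, with constants $C_1$ and $C_{b-1}$. Apply the lemma to the image of $X$ in $G/2G$, and lift a basis of the resulting subspace to $G$. The lifts generate a subgroup $\Lambda_0$ of size at most $K^{bC_1}$. Let $X',Z'$ be the images of $X,Z$ in $G'=G/\Lambda_0$, and let $\bar X,\bar Z$ be their images in $G'/2G'$. By (11),
$$H(\bar X+\bar Z)\ge H(\bar X)+H(\bar Z)-\varepsilon\kappa.$$

Conditioned on $\bar X=u$, the variable $X'$ is a translate of a variable in $2G'$. This group is annihilated by $2^{b-1}$, so the lemma supplies a subgroup $\Lambda_u\subseteq2G'$ of size at most $K^{C_{b-1}}$. Apply (12) for each value of $\bar Z$ and average over $\bar X$ and $\bar Z$:
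$$H(X'+Z'\mid\bar X,\bar Z)\ge H(X'\mid\bar X)+\min_uH(Z'_{\Lambda_u}\mid\bar Z)-\varepsilon\kappa.$$
Since $\bar Z$ is a function of $Z'_{\Lambda_u}$, adding the last two inequalities and using the first line of (10) gives
$$H(X'+Z')\ge H(X')+\min_uH(Z'_{\Lambda_u})-2\varepsilon\kappa.$$
Finally, apply (10) with $\Lambda_0$. This gives (12), with $2\varepsilon$, for the preimage in $G$ of a minimizing $\Lambda_u$. That subgroup has size at most $K^{bC_1+C_{b-1}}$. $\square$

**Theorem 4.** *For every integer $b\ge1$ and every $\varepsilon>0$ there is a $\nu$ such that*
$$M_{2^b}(N,K)\ge K^{2-\varepsilon}\qquad\text{for all }K\ge2\text{ and }N\ge K^\nu.$$

*Proof:* Scale the factors so that $\mathbf u_n$ is the first column of $\mathbf Y(\varphi_n)$. Then $\mathcal A,\mathcal B\subseteq G=\Omega_{2^b}^N$. Let $X$ be uniform on $K$ elements of $\mathcal A$, take $C$ and $\Lambda$ from Lemma 5, and put $\nu=C+1$.

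We have $c(\Lambda)\le K^C\le N/K$. By Lemma 4, $\mathcal B$ contains $K$ elements from different cosets of $\Lambda$. Let $Z$ be uniform on these elements and independent of $X$. Then (7) and (12) give $\log M\ge H(X+Z)\ge(2-\varepsilon)\kappa$. $\square$

## 4. DISCUSSION

### 4.1. Choice of the phase resolution

Fix $\nu>1$ and $\gamma>0$, put $N=\lceil K^\nu\rceil$ and $q=\lceil K^\gamma\rceil$, and let $K\to\infty$. If $\gamma>\nu-1$, Theorem 1 and (7) give $M_q(N,K)=\Theta(K)$. If $\gamma<\nu-1$, then $a$ is bounded, and Theorems 2 and 3 give
$$c_{\nu,\gamma}\,\frac{\sqrt{\log K}}{\log\log K}\ \le\ \log\frac{M_q(N,K)}{K}\ \le\ C_{\nu,\gamma}\sqrt{\log K}.$$
To first order, linear scaling therefore requires $\log(N/K)$ phase bits, whereas sliding windows require $\log N$. Below this threshold, the optimal overhead exceeds every power of $\log K$ but stays below every positive power of $K$.

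For a fixed number $b$ of bits, the answer depends on how $b$ compares with $\nu$. By Theorem 2,
$$M_{2^b}(N,K)\le K^{1+32\sqrt{\nu/b}}\qquad\text{for }2^bK\le N\le K^\nu.$$
For each $\nu$, a sufficiently large constant resolution thus brings the exponent arbitrarily close to 1. Conversely, let $b$ be fixed, $\log N/\log K\to\infty$ and $\log N=K^{o(1)}$. Then Theorem 4 and (2) give $M_{2^b}(N,K)=K^{2+o(1)}$. In this regime, which includes $\pm1$ matrices, the non-overlapping design of [1] has the optimal exponent among all rearrangements.

### 4.2. Scope of the results

The lower bounds measure the cost of reading the order from a rank. The argument leading to (2), applied with $2K\le N$ in place of $K$, shows that $\lceil2K(1+\log N/\log q)\rceil$ measurements already determine $\mathbf s$. This is $O(K)$ for all fixed $\nu$ and $\gamma$ above.

The factor $\log(2\Psi)$ in Theorem 3 comes only from the bound in [3], and the polynomial Freiman-Ruzsa conjecture would remove it. For bounded $a$, the bounds on $\log(4M/K)$ would then agree up to a constant factor.

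Our constructions are probabilistic and their constants are not optimized, so we claim no gain at small sizes. They guarantee the exact rank but give no bound on the smallest non-zero singular value. The lower bounds do not cover alphabets containing zero, or matrices $\mathbf Y$ whose entries combine several samples.

## 5. CONCLUSIONS

We have studied noise-free sparsity order estimation from the rank of an arbitrary rearrangement under phase quantization. For $N$ polynomial in $K$, multilevel overlap retains a linear number of measurements when $q\ge K^\varepsilon N/K$. For all $q\le N/K$, the optimal value of $\log(4M/K)$ lies between $c_0\Psi/\log^2(2\Psi)$ and $2+32\Psi$. With a fixed number of phase bits and $N$ superpolynomial in $K$, every rearrangement needs $K^{2-o(1)}$ measurements.
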